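\documentclass[12pt,letterpaper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title[SPFQ via Dithering]{SPFQ via Dithering: A Short Proof of the Full-Network Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic path following quantization (SPFQ) rounds the weights of a trained neural network one at a time and feeds the accumulated error back into a stochastic quantizer. Zhang and Saab proved full-network error bounds for SPFQ by dominating the error of each iteration by a Gaussian vector in the convex order. We give a short proof from first principles. It rests on an identity: the quantization error of a neuron is a fixed matrix times the difference of two uniformly distributed points of a cube. The Pythagorean theorem bounds the matrix, and an integral over the cube bounds the tail. We recover the full-network bounds for both variants of SPFQ, with the same hypotheses and probabilities and a smaller constant. The same identity gives short proofs of the finite alphabet guarantees and of the relative error bound for multi-layer networks with Gaussian weights.
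\end{abstract}
\maketitle

\section{Introduction}
The cost of storing and running a deep neural network depends on the number of bits spent on each weight. Post-training quantization lowers this cost by replacing the weights of a trained network with elements of a discrete alphabet, guided by a small data set. Several successful methods work sequentially, so that each new weight compensates for the errors made before it. This feedback makes the rounding errors dependent, which is the main obstacle to an error analysis. In this paper, we show that for SPFQ the obstacle can be removed by a change of variables.

\subsection{Related work}
Given data $X\in\R^{m\times N_0}$ and a neuron $w\in\R^{N_0}$, one seeks a vector $q$ with entries in the alphabet for which $\|Xw-Xq\|_2$ is small. The greedy algorithm GPFQ \cite{LS,ZZS} achieves this for a single layer with random data. Zhang and Saab \cite{ZS} moved the randomness from the data to the quantizer. For the resulting algorithm, SPFQ, with step size $\delta$, they showed that
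\begin{equation}\label{eq:ZS}
\|Xw-Xq\|_2\le \delta\sqrt{2\pi pm\log N_0}\,\max_j\|X_j\|_2
\end{equation}
with probability at least $1-\sqrt2\,mN_0^{-p}$. Because $X$ is arbitrary, the estimate can be applied in every layer. This leads to their main result, the full-network bounds of \cite[Theorem 3.3 and Corollary 3.4]{ZS}.

The proof of \eqref{eq:ZS} adapts the analysis of the self-balancing walk by Alweiss, Liu, and Sawhney \cite{ALS}. It is an induction in the convex order, supported by four comparison lemmas, a covariance recursion, and a tail lemma \cite[Lemmas A.2--A.5, B.1, B.2]{ZS}. The later papers \cite{HZS,ZZCS} use the same technique. The simplest alternative we know of is due to Dwivedi and Mackey \cite[Theorem 3]{DM}, who treat the self-balancing walk by carrying a bound on the moment generating function through the iterations. Their method can be adapted to SPFQ, and we compare it with ours in Section~\ref{sec:infinite}.

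Each of our ingredients has a precedent. The error of a uniformly dithered quantizer, measured from the dithered input, is uniform and independent of the signal \cite{Sch,GS}. Chee et al.\ \cite{QuIP} write the error of rounding with linear feedback as a linear function of the scalar rounding errors. Guo \cite{Guo} combines these two facts in a mean-square analysis of subtractive dither, a scheme whose outputs do not lie in the alphabet. Our norm estimate is the adjoint form of a Bessel-type inequality for the Kaczmarz algorithm \cite{KM}. Finally, the idea of expressing an error as a sum of a few dependent vectors with known laws comes from Liu, Sah, and Sawhney \cite{LSS} and Aden-Ali \cite{AA}, who design walks for which the summands are Gaussian. We observe that SPFQ, without modification, has such a representation with uniform summands.

\subsection{Contributions and organization}
Section~\ref{sec:SPFQ} recalls the algorithm. In Section~\ref{sec:infinite}, we prove that the error in \eqref{eq:ZS} has the form
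\begin{equation}\label{eq:identity}
Xw-Xq=\delta B(V-U),\qquad \|B\|_2\le\max_j\|X_j\|_2,
\end{equation}
where $B$ depends only on $X$, and each of $U,V$ is uniform on $[0,1)^{N_0}$. From this we obtain the main result of \cite{ZS} with $2\pi$ replaced by $1$ (Theorem~\ref{thm:layer} and Corollary~\ref{cor:network}). The proof uses no stochastic order, no martingale, and no quoted concentration inequality. Its new part consists of Lemmas~\ref{lem:rep} and~\ref{lem:quant}. The deterministic passage from one neuron to the network follows \cite{ZS} and is given in full.

The rest of the paper treats the companion results of \cite{ZS}. Corollary~\ref{cor:relative} bounds the relative error for Gaussian weights, and Section~\ref{sec:finite} covers finite alphabets.

\section{Stochastic Quantization Algorithm}\label{sec:SPFQ}
We first fix notation and then describe the two variants of SPFQ analyzed in \cite{ZS}.

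\subsection{Notation and Preliminaries}
For a matrix $A$, we write $A_j$ for its $j$-th column, $\|A\|_2$ for its operator norm, $\|A\|_F$ for its Frobenius norm, and $\|A\|_{\max}$ for the largest absolute value of an entry. Throughout, $p\ge1$ and $\delta>0$ are fixed.

\subsubsection{Networks}
Let $\Phi$ be an $L$-layer network with weights $W^{(i)}\in\R^{N_{i-1}\times N_i}$ and entrywise activation $\rho(x)=\max\{0,x\}$. As in \cite{ZS}, biases are absorbed into the weights. The quantized network $\wt\Phi$ has weights $Q^{(i)}$. For data $X\in\R^{m\times N_0}$, set
\[
X^{(0)}=\wt X^{(0)}=X,\qquad X^{(i)}=\rho(X^{(i-1)}W^{(i)}),\qquad \wt X^{(i)}=\rho(\wt X^{(i-1)}Q^{(i)}),
\]
so that $\Phi(X)=X^{(L)}$ and $\wt\Phi(X)=\wt X^{(L)}$. We assume $N_0,\dots,N_{L-1}\ge2$, since the probability bounds are vacuous for a layer with a single input.

\subsubsection{Quantization}
The stochastic quantizer for the alphabet $\A_\infty^\delta=\delta\mathbb Z$ rounds $z$ up with probability $z/\delta-\lfloor z/\delta\rfloor$ and down otherwise. Equivalently,
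\begin{equation}\label{eq:dither}
\Q(z)=\delta\lfloor z/\delta+U\rfloor,
\end{equation}
where the \emph{dither} $U$ is uniform on $[0,1)$ and is drawn afresh at each call. For the finite alphabet $\A_K^\delta=\delta\mathbb Z\cap[-K\delta,K\delta]$, with $K\in\mathbb N$, the output of \eqref{eq:dither} is clipped to $[-K\delta,K\delta]$. Clipping has no effect when $|z|\le K\delta$.

\subsection{SPFQ}
The layers are quantized in order. When discussing layer $i$, we abbreviate
\[
N=N_{i-1},\qquad x_t=X^{(i-1)}_t,\qquad \wt x_t=\wt X^{(i-1)}_t,\qquad \mu_t=\max_{j\le t}\|\wt x_j\|_2 .
\]
Let $P_t$ be the orthogonal projection onto $\wt x_t^{\perp}$, and let $P^{(i-1)}=P_N\cdots P_1$. If $\wt x_t=0$, then $P_t=I$ and we read any quotient with denominator $\|\wt x_t\|_2^2$ as $0$. Each column $w$ of $W^{(i)}$ passes through two phases.

\smallskip
\noindent\textbf{Phase I} computes aligned weights $\wt w\in\R^N$. With \emph{perfect data alignment} \cite[Algorithm 1]{ZS}, $\wt w$ is a solution of
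\begin{equation}\label{eq:min}
\min_z\|z\|_\infty\quad\text{subject to}\quad \wt X^{(i-1)}z=X^{(i-1)}w.
\end{equation}
Feasibility of \eqref{eq:min} is implicit in \cite{ZS}. If it fails, the algorithm stops. Our failure probabilities always refer to the event that the weights in question are produced and violate the stated bound.

With \emph{approximate data alignment of order $r\in\mathbb N$} \cite[Algorithm 2]{ZS}, one sets $\hat u_0=0$ and, for $1\le t\le N$,
\begin{equation}\label{eq:sweep1}
\wt w_t=\frac{\langle\wt x_t,\hat u_{t-1}+w_tx_t\rangle}{\|\wt x_t\|_2^2},\qquad
\hat u_t=\hat u_{t-1}+w_tx_t-\wt w_t\wt x_t .
\end{equation}
Then, for $N<t\le rN$, with the subscripts of $\wt w$, $\wt x$, and $P$ taken modulo $N$,
\begin{equation}\label{eq:sweep2}
c_t=\frac{\langle\wt x_t,\hat u_{t-1}\rangle}{\|\wt x_t\|_2^2},\qquad
\wt w_t\leftarrow\wt w_t+c_t,\qquad \hat u_t=\hat u_{t-1}-c_t\wt x_t .
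\end{equation}
This is the update of \cite{ZS} with the auxiliary vector eliminated. At the end, we have $\hat u_{rN}=X^{(i-1)}w-\wt X^{(i-1)}\wt w$.

\smallskip
\noindent\textbf{Phase II} quantizes $\wt w$. It sets $\wt u_0=0$ and, for $1\le t\le N$,
\begin{equation}\label{eq:phase2}
v_t=\wt w_t+\frac{\langle\wt x_t,\wt u_{t-1}\rangle}{\|\wt x_t\|_2^2},\qquad
q_t=\Q(v_t),\qquad \wt u_t=\wt u_{t-1}+(\wt w_t-q_t)\wt x_t .
\end{equation}
The vector $q$ becomes the corresponding column of $Q^{(i)}$, and $\wt u_N=\wt X^{(i-1)}(\wt w-q)$.

\section{Error Bounds for SPFQ with Infinite Alphabets}\label{sec:infinite}
In this section the alphabet is $\A_\infty^\delta$. The three lemmas concern one neuron of layer $i$, with the earlier layers held fixed. The only randomness then lies in the dithers $U=(U_1,\dots,U_N)$ used in \eqref{eq:phase2}. Let $R=v-q\in\R^N$ be the vector of scalar rounding errors. We begin with \eqref{eq:identity}.

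\begin{lemma}[Error representation]\label{lem:rep}
$(a)$ For $1\le t\le N$, we have $\wt u_t=B_tR$, where $B_t\in\R^{m\times N}$ is nonrandom and $\|B_t\|_2\le\mu_t$.

\noindent$(b)$ We have $R=\delta(V-U)$, where $V$, like $U$, is uniform on $[0,1)^N$.
\end{lemma}
\begin{proof}
$(a)$ Substituting $q_t=v_t-R_t$ into \eqref{eq:phase2} gives $\wt u_t=P_t\wt u_{t-1}+R_t\wt x_t$. So $\wt u_t=B_tR$ for the linear maps defined by $B_0=0$ and $B_ty=P_tB_{t-1}y+y_t\wt x_t$. The last two summands are orthogonal. Hence, for every $y\in\R^N$,
\begin{equation}\label{eq:pyth}
\|B_ty\|_2^2\le\|B_{t-1}y\|_2^2+y_t^2\|\wt x_t\|_2^2\le\dots\le\sum_{j\le t}y_j^2\|\wt x_j\|_2^2\le\mu_t^2\|y\|_2^2 .
\end{equation}

\noindent$(b)$ Let $V_t$ be the fractional part of $v_t/\delta+U_t$. By \eqref{eq:dither}, $R_t=\delta(V_t-U_t)$. Fixing $U_1,\dots,U_{t-1}$ fixes $v_t$ and $V_1,\dots,V_{t-1}$, and leaves $V_t$ uniform on $[0,1)$, because it is a shift of $U_t$ modulo $1$. Thus $V_1,\dots,V_N$ are independent and uniform.
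\end{proof}

The joint law of $U$ and $V$ may be complicated, but we will not need it.

\begin{lemma}[Quantization error]\label{lem:quant}
For all $a\in\R^N$ and $\tau\ge0$,
\begin{equation}\label{eq:tail}
\prob\bigl(|\langle a,R\rangle|>\delta\tau\|a\|_2\bigr)\le2e^{-3\tau^2/2}.
\end{equation}
Consequently, $\|\wt u_N\|_2\le\delta\sqrt{pm\log N}\,\mu_N$ with probability at least $1-\sqrt2\,mN^{-p}$.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality and integration over the cube,
\begin{equation}\label{eq:mgf}
\E e^{\langle a,R\rangle/\delta}\le\Bigl(\E e^{2\langle a,V\rangle}\;\E e^{-2\langle a,U\rangle}\Bigr)^{1/2}
=\prod_{t=1}^N\frac{\sinh a_t}{a_t}\le e^{\|a\|_2^2/6}.
\end{equation}
Here a factor with $a_t=0$ equals $1$, and the last step compares power series using $(2k+1)!\ge6^kk!$. For a unit vector $a$, apply \eqref{eq:mgf} to $\pm3\tau a$. Markov's inequality bounds each of the two tails by $e^{-3\tau^2+3\tau^2/2}$, and \eqref{eq:tail} follows by scaling.

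Each of the $m$ coordinates of $\wt u_N=B_NR$ equals $\langle a,R\rangle$ for a row $a$ of $B_N$, and $\|a\|_2\le\|B_N\|_2\le\mu_N$. Taking $\tau=\sqrt{p\log N}$ and using $N^{p/2}\ge\sqrt2$, we get
\[
\prob\bigl(\|\wt u_N\|_\infty>\delta\sqrt{p\log N}\,\mu_N\bigr)\le2mN^{-3p/2}\le\sqrt2\,mN^{-p}.
\]
Finally, $\|\wt u_N\|_2\le\sqrt m\,\|\wt u_N\|_\infty$.
\end{proof}

Next, we bound the error left by approximate alignment.

\begin{lemma}[Data alignment error]\label{lem:align}
The iterations \eqref{eq:sweep1} and \eqref{eq:sweep2} satisfy
\[
\|\hat u_{rN}\|_2\le N\|w\|_\infty\|P^{(i-1)}\|_2^{r-1}\max_t\|x_t-\wt x_t\|_2 .
\]
\end{lemma}
\begin{proof}
For $t\le N$, \eqref{eq:sweep1} says that $\hat u_t=P_t(\hat u_{t-1}+w_tx_t)=P_t(\hat u_{t-1}+w_t(x_t-\wt x_t))$. So step $t$ increases the norm by at most $|w_t|\|x_t-\wt x_t\|_2$. For $t>N$, \eqref{eq:sweep2} says that $\hat u_t=P_t\hat u_{t-1}$, so $\hat u_{rN}=(P^{(i-1)})^{r-1}\hat u_N$.
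\end{proof}

To pass from a neuron to the network, put $\Err_0=0$ and
\[
\Err_i=\max_{j}\|X^{(i-1)}W^{(i)}_j-\wt X^{(i-1)}Q^{(i)}_j\|_2,\qquad
M_i=\max_j\|X^{(i)}_j\|_2,
\]
and define
\[
\alpha_i=\delta\sqrt{pm\log N_i},\qquad
\beta_i=\begin{cases}
0&\text{for perfect alignment},\\
N_i\|W^{(i+1)}\|_{\max}\|P^{(i)}\|_2^{r-1}&\text{for alignment of order }r.
\end{cases}
\]
Since $\rho$ is $1$-Lipschitz and $\wt X^{(0)}=X^{(0)}$,
\begin{equation}\label{eq:lip}
\max_j\|X^{(i)}_j-\wt X^{(i)}_j\|_2\le\Err_i,\qquad 0\le i\le L.
\end{equation}

\begin{theorem}\label{thm:layer}
Let the data $X$ and the weights of $\Phi$ be arbitrary, and quantize $\Phi$ by either variant of SPFQ with alphabet $\A_\infty^\delta$. Then, for each $1\le i\le L$,
\begin{equation}\label{eq:layer}
\Err_i\le\alpha_{i-1}M_{i-1}+(\alpha_{i-1}+\beta_{i-1})\Err_{i-1}
\end{equation}
with probability at least $1-\sqrt2\,mN_i/N_{i-1}^p$.
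\end{theorem}
\begin{proof}
Condition on the first $i-1$ layers. For each neuron $w$,
\[
X^{(i-1)}w-\wt X^{(i-1)}q=\bigl(X^{(i-1)}w-\wt X^{(i-1)}\wt w\bigr)+\wt u_N .
\]
The first term vanishes under perfect alignment. Otherwise, its norm is at most $\beta_{i-1}\Err_{i-1}$ by Lemma~\ref{lem:align} and \eqref{eq:lip}. By Lemma~\ref{lem:quant} and \eqref{eq:lip}, the second term has norm at most $\alpha_{i-1}\mu_N\le\alpha_{i-1}(M_{i-1}+\Err_{i-1})$, except with probability at most $\sqrt2\,m/N_{i-1}^p$. A union bound over the $N_i$ neurons finishes the proof.
\end{proof}

\begin{corollary}\label{cor:network}
In the setting of Theorem~\ref{thm:layer},
\[
\max_{1\le j\le N_L}\|\Phi(X)_j-\wt\Phi(X)_j\|_2\le\sum_{i=0}^{L-1}\alpha_iM_i\prod_{k=i+1}^{L-1}(\alpha_k+\beta_k)
\]
with probability at least $1-\sum_{i=1}^L\sqrt2\,mN_i/N_{i-1}^p$.
\end{corollary}
\begin{proof}
With this probability, \eqref{eq:layer} holds for all $i$. Iterate it from $\Err_0=0$ and apply \eqref{eq:lip} with $i=L$.
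\end{proof}

\noindent\textbf{Remarks on the error bounds.}
Enlarging every $\alpha_i$ to $\sqrt{2\pi}\,\alpha_i$ turns Theorem~\ref{thm:layer} and Corollary~\ref{cor:network} into \cite[Theorem 3.3 and Corollary 3.4]{ZS}. The two choices of $\beta_i$ give parts (a) and (b) there. The proof of the main result is therefore complete.

The earlier arguments carry a probabilistic estimate through the feedback loop. In \cite{ZS}, it is domination by a Gaussian whose covariance is $\frac{\pi\delta^2}{2}B_tB_t^\top$ in our notation. Thus \eqref{eq:pyth} does the work of the covariance lemma, and the comparison lemmas are no longer needed. With the method of \cite{DM}, it is a sub-Gaussian bound in all directions at once, renewed at each step by conditioning, applying Hoeffding's lemma, and changing the direction. Here, the only inequality carried through the loop is the deterministic bound \eqref{eq:pyth}, and the only expectations computed are products of integrals $\int_0^1e^{cs}\,ds$. One could also derive \eqref{eq:tail}, with $2$ in place of $3/2$, from the Azuma--Hoeffding inequality. Lemma~\ref{lem:rep}$(b)$ makes that inequality unnecessary.

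We now turn to the relative error for Gaussian weights. Besides the results above, we use one standard estimate, proved in Appendix~\ref{app:lemma}.

\begin{corollary}\label{cor:relative}
Let $X\ne0$, let all weights of $\Phi$ be independent $\mathcal N(0,1)$ variables, and use perfect alignment. Put $\theta_0=\delta^2\min\{1,mM_0^2/\|X\|_F^2\}$ and $\theta_k=\delta^2m/N_k$ for $k\ge1$. Then
\[
\frac{\|\Phi(X)-\wt\Phi(X)\|_F^2}{\E\|\Phi(X)\|_F^2}\le L(8p)^L\Bigl(\prod_{k=0}^{L-1}\log N_k\Bigr)\sum_{i=0}^{L-1}\prod_{k=i}^{L-1}\theta_k
\]
with probability at least $1-\sum_{i=1}^L\sqrt2\,(m+1)N_i/N_{i-1}^p$.
\end{corollary}
\begin{proof}
Let $\ell_k=4p\log N_k$ and $D=\|X\|_F^2\prod_{k=1}^{L-1}N_k$. A symmetric random variable $g$ satisfies $\E\rho(g)^2=\frac12\E g^2$. Hence $\E\|X^{(i)}\|_F^2=\frac{N_i}2\E\|X^{(i-1)}\|_F^2$, and so $\E\|\Phi(X)\|_F^2=2^{-L}N_LD$.

For $1\le i<L$, condition on $X^{(i-1)}$ and apply Lemma~\ref{lem:frob} with $\sigma=1$ to each column of $W^{(i)}$. Except with probability at most $\sqrt2N_i/N_{i-1}^p$, this gives $M_i^2\le\ell_{i-1}\|X^{(i-1)}\|_F^2$. Since $\|X^{(k)}\|_F^2\le N_kM_k^2$, these bounds together imply
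\begin{equation}\label{eq:M}
M_i^2\le\|X\|_F^2\prod_{k=0}^{i-1}\ell_k\prod_{k=1}^{i-1}N_k,\qquad1\le i<L.
\end{equation}

In the first layer, $\|B_N\|_F^2\le m\|B_N\|_2^2\le mM_0^2$. Applying \eqref{eq:pyth} to the standard basis vectors also gives $\|B_N\|_F\le\|X\|_F$. By \eqref{eq:mgf}, Lemma~\ref{lem:frob} applies to $R$ with $\sigma=\delta$. So, except with probability at most $\sqrt2N_1/N_0^p$,
\begin{equation}\label{eq:first}
\Err_1^2\le\ell_0\theta_0\|X\|_F^2 .
\end{equation}

With the stated probability, \eqref{eq:M} and \eqref{eq:first} hold, and so does \eqref{eq:layer} for $2\le i\le L$. Then $\Err_L\le\sum_{i=0}^{L-1}T_i$, where $T_0=\Err_1\prod_{k=1}^{L-1}\alpha_k$ and $T_i=M_i\prod_{k=i}^{L-1}\alpha_k$ for $i\ge1$. As $\alpha_k^2\le\ell_kN_k\theta_k$ for $k\ge1$, we have
\[
T_i^2\le D\prod_{k=0}^{L-1}\ell_k\prod_{k=i}^{L-1}\theta_k,\qquad0\le i<L.
\]
The claim follows from $\|\Phi(X)-\wt\Phi(X)\|_F^2\le N_L\Err_L^2\le LN_L\sum_iT_i^2$.
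\end{proof}

Suppose that $L\ge2$ and $m\le N_{\min}\le N_i\le N_{\max}$ for all $i$. Then every $\theta_k$ is at most $\delta^2$, and every product contains the factor $\theta_{L-1}\le\delta^2m/N_{\min}$. Therefore, with the probability stated in Corollary~\ref{cor:relative},
\begin{equation}\label{eq:relative}
\frac{\|\Phi(X)-\wt\Phi(X)\|_F^2}{\E\|\Phi(X)\|_F^2}\le C(L,p,\delta)\,\frac{m(\log N_{\max})^L}{N_{\min}},
\end{equation}
which implies the relative error estimate \cite[(2)]{ZS}. For $L=1$, \eqref{eq:relative} holds when $M_0^2=O(\|X\|_F^2/N_0)$. Some condition on $X$ is necessary in that case, although none is stated in \cite{ZS}. Indeed, if $m=N_1=1$ and $X=(1,0,\dots,0)$, the relative error is $2(\rho(w_1)-\rho(\Q(w_1)))^2$, whose law does not depend on $N_0$.

\section{Error Bounds for SPFQ with Finite Alphabets}\label{sec:finite}
When driven by the same dithers, the runs with alphabets $\A_K^\delta$ and $\A_\infty^\delta$ agree until some $|v_t|$ exceeds $K\delta$. It therefore suffices to bound the $v_t$ in the infinite alphabet run, where Section~\ref{sec:infinite} applies. Throughout this section, the first $i-1$ layers are fixed, and layer $i$ is quantized with perfect alignment and alphabet $\A_K^\delta$. Set
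\[
\gamma=\frac{\sqrt2\,mN_i}{N^p}+\sqrt2\,N_i\sum_{t=2}^N\exp\Bigl(-\frac{3K^2\|\wt x_t\|_2^2}{16\mu_{t-1}^2}\Bigr),
\]
omitting the terms with $\wt x_t=0$ or $\mu_{t-1}=0$.

\begin{theorem}\label{thm:finite}
Suppose that $\|\wt w\|_\infty\le K\delta/2$ for every neuron of layer $i$. Then
\begin{equation}\label{eq:finite}
\Err_i\le\delta\sqrt{pm\log N_{i-1}}\,\max_j\|\wt X^{(i-1)}_j\|_2
\end{equation}
with probability at least $1-\gamma$.
\end{theorem}
\begin{proof}
Consider the infinite alphabet run for one neuron. For $t=1$ and for the omitted indices, $v_t=\wt w_t$. For the other indices, Lemma~\ref{lem:rep}$(a)$ gives $v_t-\wt w_t=\langle a,R\rangle$, where $a=B_{t-1}^\top\wt x_t/\|\wt x_t\|_2^2$ has norm at most $\mu_{t-1}/\|\wt x_t\|_2$. By \eqref{eq:tail} with $\tau=K\|\wt x_t\|_2/(2\mu_{t-1})$,
\[
\prob(|v_t|>K\delta)\le\min\{1,2e^{-3\tau^2/2}\}\le\sqrt2\,e^{-3\tau^2/4}.
\]
Sum over $t$, add the failure probability in Lemma~\ref{lem:quant}, and sum over the $N_i$ neurons. Outside an event of probability at most $\gamma$, the two runs coincide and satisfy \eqref{eq:finite}.
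\end{proof}

For Gaussian weights, the hypothesis on $\wt w$ follows by testing \eqref{eq:min} with the solution of least Euclidean norm.

\begin{theorem}\label{thm:finite-gauss}
Let $W^{(i)}$ have independent $\mathcal N(0,1)$ entries, and let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $X^{(i-1)}$. Suppose that, for some $\epsilon\in(0,1)$,
\[
\|\wt X^{(i-1)}-X^{(i-1)}\|_2\le\epsilon\sigma_1<\sigma_m\qquad\text{and}\qquad K\delta\ge2\eta\sqrt{2p\log N},
\]
where $\eta=\sigma_1/(\sigma_m-\epsilon\sigma_1)$. Then \eqref{eq:finite} holds with probability at least $1-\gamma-2N_i/N^{p-1}$.
\end{theorem}
\begin{proof}
For all $y\in\R^m$, we have $\|\wt X^{(i-1)\top}y\|_2\ge(\sigma_m-\epsilon\sigma_1)\|y\|_2$. So $\wt X^{(i-1)}$ has full row rank, and $G=(\wt X^{(i-1)})^\dagger X^{(i-1)}$ satisfies $\|G\|_2\le\eta$, where $\dagger$ denotes the pseudoinverse. The vector $Gw$ is feasible for \eqref{eq:min}, and its coordinates are centered Gaussians of variance at most $\eta^2$. Hence
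\[
\prob\bigl(\|\wt w\|_\infty>K\delta/2\bigr)\le\prob\bigl(\|Gw\|_\infty>\eta\sqrt{2p\log N}\bigr)\le2N^{1-p}.
\]
Take a union bound over the neurons and apply Theorem~\ref{thm:finite} conditionally on $W^{(i)}$.
\end{proof}

Since $3/16>1/(8\pi)$, these two results imply \cite[Theorems 4.1 and 4.2]{ZS}. To count bits, let $n=\max\{N_{i-1},N_i\}$, and suppose that $\eta/\delta$ and all the ratios $\mu_{t-1}/\|\wt x_t\|_2$ are $O(\sqrt{\log n})$. For a large enough constant $C$, the choice $K=\lceil C\sqrt p\,\log n\rceil$ meets the condition on $K$ in Theorem~\ref{thm:finite-gauss} and makes the second term of $\gamma$ at most $n^{-p}$. For fixed $p$, this alphabet requires $\log_2\log n+O(1)$ bits per weight.

\appendix
\section{A Useful Lemma}\label{app:lemma}
The following standard estimate is used only in Corollary~\ref{cor:relative}.

\begin{lemma}\label{lem:frob}
Let $\sigma>0$, and let the random vector $\xi$ satisfy $\E e^{\langle a,\xi\rangle}\le e^{\sigma^2\|a\|_2^2/2}$ for all $a$. Then, for every fixed matrix $A$ and every $s\ge0$,
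\[
\prob\bigl(\|A\xi\|_2^2>4s\sigma^2\|A\|_F^2\bigr)\le\sqrt2\,e^{-s}.
\]
\end{lemma}
\begin{proof}
We may assume that $\sigma=\|A\|_F=1$ and that the rows $a_k$ of $A$ are nonzero. For a unit vector $a$ and $g\sim\mathcal N(0,1)$ independent of $\xi$,
\[
\E e^{\langle a,\xi\rangle^2/4}=\E e^{g\langle a,\xi\rangle/\sqrt2}\le\E e^{g^2/4}=\sqrt2 .
\]
Now $\|A\xi\|_2^2=\sum_k\|a_k\|_2^2\,\langle a_k/\|a_k\|_2,\xi\rangle^2$ is a convex combination of such squares. Convexity of the exponential gives $\E e^{\|A\xi\|_2^2/4}\le\sqrt2$, and Markov's inequality completes the proof.
\end{proof}

\end{document}
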